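\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hw}{\widehat{w}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\sx}{x^\star}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Loss}{\mathrm{Loss}}

\title{\bf Selection in the Presence of Intersectional Bias:\\ How Many Candidates Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker with implicit bias undervalues candidates from affected groups, and the effect compounds for candidates in several groups. Mehrotra, Pradelski, and Vishnoi showed that quotas on all intersections of $p$ groups recover almost all of the lost utility, provided that the number of candidates is exponential in $p$. We determine, up to constant factors, how many candidates are needed when the constraints may take any form. If no candidate is undervalued by more than a factor $B$, then for every small fixed error the answer is
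\[
\Theta\big(\min\{2^p,\ p\log\log B+\log B\}\big).
\]
If each group membership costs at most a factor of two, the answer is $\Theta(p\log p)$. Thus bias can be undone even when no two candidates have the same attributes. The constraints depend on neither the bias parameters nor the distribution of utilities, and no moment assumption is made. They are not computationally efficient, and we show that this is unavoidable: assuming local pseudorandom generators, no efficient scheme works with a number of candidates that is a fixed polynomial in $p$.
\end{abstract}

\section{Introduction}

Implicit bias in hiring and admissions harms the candidates who are undervalued, and it also harms the institution that passes them over. Kleinberg and Raghavan \cite{KR18} modeled this with a decision maker who perceives the utility of each member of an affected group scaled down by a factor $\beta$. They showed that the Rooney Rule, which requires one member of the group to be chosen, can raise the true utility of the selection. Celis, Mehrotra, and Vishnoi \cite{CMV20} showed that a suitable quota recovers almost all of it. Such constraints are attractive because they can be written in advance by someone who sees neither the bias nor the evaluations.

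Candidates, however, belong to many groups at once, and the resulting disadvantages interact \cite{Cre89}. Mehrotra, Pradelski, and Vishnoi \cite{MPV22} studied $p$ overlapping groups whose biases multiply. They proved that one quota per group can lose a constant fraction of the utility, whereas one quota for each of the $2^p$ intersections loses almost nothing. Their proof of the second statement asks for on the order of $p4^p$ candidates.

Some exponential requirement is built into this approach. Intersectional quotas work because the decision maker only has to compare candidates with identical attributes. Twenty binary attributes already define a million intersections. If each candidate is alone in an intersection, then a quota on that intersection just names a person to be hired. So the remedy of \cite{MPV22} stops applying when identities have many dimensions, which is the case that motivates intersectionality.

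\begin{center}
\fbox{\parbox{0.92\linewidth}{\em Can constraints undo an unknown intersectional bias when there are far fewer candidates than intersections? How many candidates are needed?}}
\end{center}

\subsection{Our Contributions}

We answer both questions in the model of \cite{MPV22}, allowing the policy maker to impose any constraint on the selected set. Suppose that no candidate is undervalued by more than a factor $B$. For every small fixed error, the number of candidates needed is $\Theta(\min\{2^p,\ p\log\log B+\log B\})$ (Theorem~\ref{thm:main}).

The logarithmic dependence on $B$ is the main difficulty. Compounding makes $B$ exponential in $p$ even when each group faces a mild bias, so a bound polynomial in $B$ would still be exponential. Moreover, with such a bias the decision maker will give up all the value of the most disadvantaged candidates for a tiny gain among the most favored. Our constraints are designed so that such trades are rarely on offer. The matching lower bound shows that each term in the formula, including the double logarithm, is necessary.

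We also examine whether simpler constraints would do. Quotas on $k$-wise intersections succeed on pools of size $p^{O(k)}$ when $k$ is a large enough multiple of $\log B$ (Proposition~\ref{prop:simple}). For fixed $k$ and compounding bias they can be no better than a lottery, even when combined with the intersectional quotas of \cite{MPV22}, and on pools where our constraints succeed (Proposition~\ref{prop:lottery}). Finally, under a standard cryptographic assumption, no computationally efficient scheme attains our bound or any fixed polynomial in $p$ (Theorem~\ref{thm:hard}).

\subsection{Related Work}

\paragraph{Decision-making in the presence of implicit bias.}
The closest work is \cite{MPV22}, whose bias model comes from \cite{KR18,CMV20}. Other work treats group-dependent noise \cite{EGGL20}, submodular objectives \cite{MV23}, and multiwinner voting \cite{BCHMV23}. The constraints of \cite{CMV20} for overlapping groups depend on the unobserved utilities. We know of no earlier guarantee for constraints fixed in advance that covers arbitrary overlapping groups with a subexponential number of candidates.

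\paragraph{Fairness for many subgroups.}
Kearns, Neel, Roth, and Wu \cite{KNRW18} and H\'ebert-Johnson, Kim, Reingold, and Rothblum \cite{HKRR18} enforce statistical conditions on exponentially many subgroups, using a sample whose size depends on the complexity of the family. The first step of our construction uses this idea. In those works the designer chooses the predictor. Here a biased agent chooses the outcome, and can exploit whatever slack the conditions leave.

\paragraph{Linking decisions.}
Restricting the choices of a better-informed agent is a delegation problem. Quotas across many decisions are analyzed by Jackson and Sonnenschein \cite{JS07}, Frankel \cite{Fra14}, and Ball and Kattwinkel \cite{BK23}. Quotas of this kind link decisions that the agent treats alike. In our problem it is not known which decisions those are.

\paragraph{Techniques.}
Our pruning argument combines iterated deletion, as in the thickness lemma of Raz and McKenzie \cite{RM99}, with passing to a regular subtree, as in \cite{Bou10}. The lower bounds use Assouad's hypercube method \cite{Ass83}, monotonicity of optimal choices \cite{Roc87}, and an isolation argument in the style of \cite{MVV87}. The hardness proof uses the assumption of Daniely and Vardi \cite{DV21} and, like their reductions, encodes hyperedges by indicator attributes.

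\section{Model}

{\em Notation.} We write $[m]=\{1,\dots,m\}$, $\log$ for the base-two logarithm, and $x_T$ for the restriction of a vector $x$ to a set $T$ of coordinates. A {\em utility distribution} is a distribution on $[0,\infty)$ that has a density.

\subsection{Groups and Implicit Bias}

A {\em pool} consists of $m$ candidates and groups $G_1,\dots,G_p\subseteq[m]$. An {\em intersection} is a class of candidates who belong to exactly the same groups. The latent utilities $w_1,\dots,w_m$ are independent draws from a utility distribution $\cD$. For parameters $\beta\in(0,1]^p$, the decision maker observes
\[
\hw_i=b_iw_i,\qquad\text{where}\qquad b_i=\prod\nolimits_{\ell:\,i\in G_\ell}\beta_\ell .
\]
The bias is {\em $B$-bounded} if $b_i\ge 1/B$ for all $i$. Throughout, $p\ge2$ and $B\ge4$.

\subsection{Constraints and the Utility Ratio}

A {\em selection} is a vector $x\in\zo^m$ with exactly $n$ ones. We put $q=n/m$ and assume that $\eta\le q\le1-\eta$ for a constant $\eta\in(0,\frac12]$. Before utilities are drawn, the policy maker announces a nonempty set $C$ of permitted selections, which we call a {\em menu}. The decision maker chooses the $\tx\in C$ that maximizes $\ip{x,\hw}$, with ties broken by a fixed order. Let $\sx$ maximize $\ip{x,w}$ over all selections. Following \cite{MPV22}, the {\em utility ratio} is
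\[
\cR_\cD(C,b)=\E\left[\frac{\ip{\tx,w}}{\ip{\sx,w}}\right].
\]
Menus are the same as feasible systems of lower-bound constraints on arbitrary sets of candidates. Indeed, one selection is excluded by requiring at least one candidate from outside it.

\begin{definition}
A menu is {\em $(\eps,B)$-corrective} if $\cR_\cD(C,b)\ge1-\eps$ for every $B$-bounded bias and every utility distribution $\cD$. Let $m^\star_{\eps,\eta}(p,B)$ be the least positive integer $m_0$ such that every pool with $p$ groups and $m\ge m_0$ candidates has such a menu for every $n\in[\eta m,(1-\eta)m]$.
\end{definition}

\section{Results}

\subsection{The Number of Candidates Needed to Undo Intersectional Bias}

\begin{theorem}[\textbf{Optimal pool size}]\label{thm:main}
There is an absolute constant $\eps_0>0$ such that, for all $0<\eps\le\eps_0$ and $0<\eta\le\frac12$,
\[
m^\star_{\eps,\eta}(p,B)=\Theta\big(\min\{2^p,\ p\log\log B+\log B\}\big),
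\]
where the constants depend only on $\eps$ and $\eta$. If the biases to be corrected are instead those with $\beta\in[\frac12,1]^p$, then the corresponding threshold is $\Theta(p\log p)$.
\end{theorem}

The bound $O(2^p)$ comes from proportional intersectional quotas. The substance of the upper bound is the following statement, which does not need the product form of the bias.

\begin{theorem}[\textbf{One menu corrects every bias in a low-dimensional family}]\label{thm:upper}
Let $V\subseteq\R^m$ be a subspace of dimension at most $d$, where $d\ge1$. Let $0<\eps<1$ and $K=\lceil 34/(\eps\eta^2)\rceil$. There is an absolute constant $c_0$ such that, if
\[
m\ \ge\ c_0K^3\log^2K\cdot(d\log\log B+\log B),
\]
then some menu $C$ satisfies $\cR_\cD(C,b)\ge1-\eps$ for every utility distribution $\cD$ and every $b\in[1/B,1]^m$ with $(\log b_i)_{i}\in V$.
\end{theorem}

In our model $V$ is spanned by the indicators of the groups, so $d=p$. One may also give every combination of at most $k$ groups its own extra bias factor, and then $d=p^k$ suffices. In both cases the menu treats candidates with identical attributes symmetrically.

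\begin{theorem}[\textbf{Each term is necessary}]\label{thm:lower}
Let $\cD$ be the standard lognormal distribution. There is an absolute constant $\eps_0>0$ with the following property. For each quantity
\[
\text{\rm(a) } X=p,\qquad \text{\rm(b) } X=p\log\min\{p,\log B\},\qquad \text{\rm(c) } X=\min\{2^p,\log B\},
\]
if $X$ exceeds an absolute constant, then there is a pool with $p$ groups and $m=\Omega(X)$ candidates on which, for $n=m/2$, every menu has utility ratio below $1-\eps_0$ for some $B$-bounded bias. In {\rm(b)} with $B=2^p$, this bias can be taken to have $\beta\in[\frac12,1]^p$.
\end{theorem}

{\em Dependence on $B$.} If $B$ is constant, then $\Theta(p)$ candidates are needed. The order $2^p$ is the right one only when $B$ is doubly exponential in $p$.

\subsection{What Simple Quotas Can and Cannot Do}

\begin{proposition}[\textbf{Low-order quotas correct bounded bias}]\label{prop:simple}
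Let $0<\eps<1$, $k=\lceil8\ln(4B/(\eps\eta))\rceil$, and $\Delta=\eps\eta m/(8B^2p^k)$. Require at least $q|G|-\Delta$ selections from each set $G$ that is the common part of at most $k$ groups, or is the complement of such a set. There is an absolute constant $c$ such that this menu is $(\eps,B)$-corrective whenever $m\ge p^{ck}$.
\end{proposition}

\begin{proposition}[\textbf{Familiar quotas can fail under compounding bias}]\label{prop:lottery}
Fix $k\ge1$ and $q_0\in(0,1)$. Let $\cD$ be uniform on $[0,1]$ and let every $\beta_\ell$ equal $\frac12$. There are pools with $p\to\infty$ and $m=\Theta(p^{k+1})$ such that the following holds when $n/m\to q_0$. Every feasible system of lower bounds on single intersections and on sets determined by at most $k$ groups has utility ratio at most $1/(2-q_0)+o(1)$.
\end{proposition}

The value $1/(2-q_0)$ is the limiting ratio of a lottery. The case $k=1$ covers both kinds of constraints in \cite{MPV22}, used together and with knowledge of $\beta$. On the same pools, Theorem~\ref{thm:upper} gives ratio $1-o(1)$.

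\subsection{Efficient Constraints Need Larger Pools}

We use the following assumption on Goldreich's generator \cite{Gol00}, as formulated in \cite{DV21}.

\begin{assumption}\label{asmp}
For every $a>1$ there are $k$ and $P\colon\zo^k\to\zo$ with the following property. Let $S_1,\dots,S_m$, with $m=N^a$, be independent uniform $k$-tuples of distinct elements of $[N]$, and let $s\in\zo^N$ be uniform. No probabilistic polynomial-time algorithm that is given the tuples distinguishes $(P(s_{S_i}))_{i\in[m]}$ from a uniform string with advantage more than $\frac13$.
\end{assumption}

A {\em scheme} assigns a menu with $n=m/2$ to each pool of even size. It is {\em efficient} if a polynomial-time algorithm, given the pool and rational scores $\hw$, finds a maximizer of $\ip{x,\hw}$ in the menu.

\begin{theorem}[\textbf{No efficient scheme works at a fixed polynomial size}]\label{thm:hard}
Under Assumption~\ref{asmp}, for every integer $c\ge1$ there is an $\eps>0$ such that no efficient scheme is $(\eps,4)$-corrective on all pools with $p$ sufficiently large and $m\ge p^c$.
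\end{theorem}

\section{Overview of Proofs}

\subsection{Proof Overview of Theorem~\ref{thm:upper}}

A bias sorts the candidates into about $\log B$ {\em levels}, within each of which $b_i$ varies by at most a factor of two. The natural first step is to require, for every possible bias, that candidates with nearly equal $b_i$ be selected at a rate close to $q$. A union bound shows that many selections are balanced in this sense.

\paragraph{The challenge.}
The decision maker cares most about the favored levels, and will push against the constraints there. Constraints written for other biases may then dictate the choices in the remaining levels. Those levels would receive the right number of places, but the places would go to the wrong people.

\paragraph{Pruning the menu.}
We remove the selections in which this happens. The {\em deficiency} of a selection at a level measures how far its choices in earlier levels restrict the options in the next few. We repeatedly delete any selection whose total deficiency is large for some bias. A deletion can raise the deficiency of other selections, but we show that the menu never becomes empty. The bound on total deficiency is the {\em sum} of an entropy term and the number of levels, which explains the form of the theorem.

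\paragraph{Using the remaining freedom.}
At a level of small deficiency, concentration of measure provides a permitted continuation close to the ideal one. By balance, the decision maker can do as well as this continuation only by choosing nearly the right people. Few candidates lie in the other levels, and a monotonicity argument shows that the rejected ones cannot hold much of the utility, however heavy the tails of $\cD$ are.

\subsection{Proof Overview of Theorem~\ref{thm:lower}}

Suppose that two biases differ by a constant factor on candidate $i$, and are hard to tell apart on all other candidates who are not much more disadvantaged than $i$. Then no menu treats $i$ correctly under both. Much more disadvantaged candidates may reveal the bias, but they carry too little weight to discipline the decision maker. We build $\Omega(\log\min\{p,\log B\})$ stages of $\Omega(p)$ candidates, with each stage belonging to four times as many groups as the previous one. Every stage is sensitive to changes in $\beta$ that earlier stages cannot detect, so the same $p$ parameters cause errors again at each stage.

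\section{Proofs}

\subsection{Preliminaries}

Choose $t$ with $\Pr[w_i>t]=q$, and define
\[
z_i=\I[w_i>t],\qquad \kappa=\E[w_i\mid w_i>t]\ge t,\qquad g_i=(w_i-t)(z_i-\tx_i)=|w_i-t|\cdot\I[\tx_i\ne z_i].
\]
We write $\nu$ for the product Bernoulli$(q)$ measure on any set of coordinates, so $z$ has law $\nu$. Since $\sx$ and $\tx$ have the same number of ones,
\begin{equation}\label{eq:loss}
\Loss:=\ip{\sx-\tx,w}=\sum\nolimits_i g_i-\sum\nolimits_i(w_i-t)(z_i-\sx_i)\le\sum\nolimits_i g_i .
\end{equation}
The vectors $z$ and $\sx$ differ in $|\sum_i z_i-n|$ coordinates, a number with mean at most $\sqrt m$. So for fixed $q$ and fixed $\cD$ of finite variance, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:reverse}
\E[\Loss]\ge\E\sum\nolimits_i g_i-O(m^{3/4}).
\end{equation}

\begin{lemma}\label{lem:tilt}
Fix $C$ and $b$. If $\E\sum_ig_i\le\gamma\kappa m$ for every utility distribution with finite mean, then $\cR_\cD(C,b)\ge1-\gamma/q^2$ for every utility distribution $\cD$.
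\end{lemma}

\begin{proof}
Let $Y=\sum_iw_i$. Since $q\kappa\le\E[w_i]$, the hypothesis gives $\E[\Loss]\le(\gamma/q)\E[Y]$ whenever the mean is finite. For $\theta>0$, apply this to the distribution whose density is proportional to $e^{-\theta w}$ times that of $\cD$. The function $\Loss(w)$ does not depend on the distribution, so under $\cD$ we obtain
\[
\E[\Loss\cdot e^{-\theta Y}]\le(\gamma/q)\,\E[Ye^{-\theta Y}].
\]
Integrating over $\theta\in(0,\infty)$ gives $\E[\Loss/Y]\le\gamma/q$. Finally, $\ip{\sx,w}\ge qY$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $F\subseteq\zo^W$ satisfy $\nu(F)\ge e^{-s}$, and let $c_i\ge0$. Then $f(z)=\min_{y\in F}\sum_{i\in W}c_i|z_i-y_i|$ satisfies $\E_\nu f\le(s\sum_ic_i^2)^{1/2}$.
\end{lemma}

\begin{proof}
We may assume that $\sum_i c_i^2>0$. The bounded differences inequality \cite{McD89} gives $\Pr[f\le\E f-a]\le\exp(-2a^2/\sum_ic_i^2)$ for $a\ge0$. Take $a=\E f$ and note that $f=0$ on $F$.
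\end{proof}

We also use Hoeffding's inequality \cite{Hoe63} and the Sauer--Shelah lemma \cite{Sau72}. The latter says that a family of subsets of $[M]$ with VC dimension at most $D$, where $1\le D\le M$, has at most $(eM/D)^D$ members.

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1: A pruning lemma.}
For $x\in C\subseteq\zo^m$ and disjoint $T,W\subseteq[m]$, define the {\em deficiency}
\[
s_C(x;T,W)=-\ln\nu\big(\{y_W:\ y\in C,\ y_T=x_T\}\big).
\]
For an ordered partition $\pi=(P_1,\dots,P_r)$ of $[m]$, with empty parts allowed, put
\[
s_C(x;\pi)=\sum\nolimits_{k=1}^r s_C(x;P_1\cup\dots\cup P_{k-1},P_k).
\]
Deficiencies are nonnegative, and they do not increase when $C$ is enlarged.

\begin{lemma}\label{lem:regular}
If $\pi$ has $r$ parts, then every nonempty $E\subseteq\zo^m$ has a nonempty subset $E'$ such that $s_{E'}(x;\pi)\le2\ln(2^r/\nu(E))$ for all $x\in E'$.
\end{lemma}

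\begin{proof}
We use induction on $r$. For $r=1$ take $E'=E$. For $r>1$, let $\alpha=\nu(E)$. For $u\in\zo^{P_1}$ let $E_u=\{v:(u,v)\in E\}$ and $f(u)=\nu(E_u)$. Some $\theta\in(0,1]$ satisfies $\nu(f\ge\theta)\ge\alpha^2/(4\theta^2)$, since otherwise
\[
\alpha=\int_0^1\nu(f\ge\theta)\,d\theta\le\frac\alpha2+\int_{\alpha/2}^1\frac{\alpha^2}{4\theta^2}\,d\theta<\alpha .
\]
For each $u$ with $f(u)\ge\theta$, apply the induction hypothesis to $E_u$ to obtain $E_u'$. Let $E'$ be the union of the sets $\{u\}\times E'_u$. Every $x\in E'$ has
\[
s_{E'}(x;\pi)\le2\ln(2\theta/\alpha)+2\ln(2^{r-1}/\theta)=2\ln(2^r/\alpha).\qedhere
\]
\end{proof}

\begin{lemma}[\textbf{Pruning}]\label{lem:prune}
Let $C_0\subseteq\zo^m$ be nonempty, let $\Pi$ be a finite nonempty set of ordered partitions with at most $r$ parts each, and let $S\ge2\ln(2^r|\Pi|/\nu(C_0))$. Among the sets $C\subseteq C_0$ such that $s_C(x;\pi)\le S$ for all $x\in C$ and $\pi\in\Pi$, one contains all the others, and it is nonempty.
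\end{lemma}

\begin{proof}
The property is preserved by unions, so it suffices to find one nonempty set that has it. Start from $C=C_0$. As long as some $x\in C$ and $\pi\in\Pi$ have $s_C(x;\pi)>S$, delete $x$ and charge it to $\pi$.

Suppose that everything is deleted. Then the set $E$ charged to some $\pi$ has $\nu(E)\ge\nu(C_0)/|\Pi|$. Take $E'\subseteq E$ from Lemma~\ref{lem:regular}, and let $x$ be the first element of $E'$ to be deleted. At that moment $C\supseteq E'$, so $s_C(x;\pi)\le s_{E'}(x;\pi)\le S$. Hence $x$ could not have been charged to $\pi$, a contradiction.
\end{proof}

\paragraph{Step 2: Construct the menu.}
Put $\delta=1/K$, $h=\lceil\log(2K)\rceil$, and $A=\lfloor\log B\rfloor+1$. For a bias $b$ as in the theorem, define the {\em slices}
\[
U_v=\{i:\lfloor K\log(1/b_i)\rfloor=v\},\qquad 0\le v<KA.
\]
Let $N$ be the number of different slicings $(U_v)_v$ that arise. A slicing is determined by the $mKA$ bits $\I[\log(1/b_i)\ge v/K]$, and each bit records whether an affine function on $V$ is nonnegative. Homogeneous halfspaces in $\R^{d+1}$ have VC dimension $d+1$, so $N\le(emKA/(d+1))^{d+1}$. Define
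\[
S=2\ln\big(2^{A+1}hN(2m+2)\big).
\]
Write $m=\rho X$ with $X=d\log\log B+\log B$. Then $m/(d+1)\le2\rho A$, so $\ln N\le(d+1)\ln(2e\rho KA^2)$ and $S=O(X\ln(\rho K))$. Since $\rho\ge c_0K^3\log^2K$, a large enough $c_0$ ensures that
\begin{equation}\label{eq:size}
hS\le\delta^3m,\qquad\text{and hence}\qquad \delta^2m\ge KA+\ln(N(2m+2)).
\end{equation}

Let $C_0$ be the set of selections $x$ that satisfy, for every slicing,
\begin{equation}\label{eq:balance}
\sum\nolimits_v\Big|\sum\nolimits_{i\in U_v}(x_i-q)\Big|\le\delta m .
\end{equation}
The set of all selections has $\nu$-measure at least $1/(m+1)$, because $n$ is a mode of the binomial distribution with parameters $m$ and $q$. By Hoeffding's inequality and a union bound over slicings and signs, \eqref{eq:balance} fails on a set of measure at most $N2^{KA}e^{-2\delta^2m}\le1/(2m+2)$. Thus $\nu(C_0)\ge1/(2m+2)$.

The {\em level} of candidate $i$ is $j(i)=\lfloor\log(1/b_i)\rfloor\in\{0,\dots,A-1\}$. It is determined by the slicing. Let
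\[
T_j=\{i:j(i)<j\},\qquad W_j=\{i:j\le j(i)<j+h\},\qquad R_j=[m]\setminus T_j .
\]
For each slicing and each $a\in\{0,\dots,h-1\}$, put the ordered partition $(T_a,W_a,W_{a+h},W_{a+2h},\dots)$ in $\Pi$, omitting the sets $W_j$ with $j\ge A$. Then $|\Pi|\le hN$, and each partition has at most $A+1$ parts.

The menu $C$ is the largest set given by Lemma~\ref{lem:prune}. It depends on neither $\cD$ nor the true bias. Because it is the largest such set, it is invariant under every permutation of the candidates that fixes each vector of $V$.

\paragraph{Step 3: Few candidates lie in levels of large deficiency.}
Fix the true bias $b$ and a utility distribution with finite mean. Sums over $j$ run from $0$ to $A-1$. Write $s_j(x)=s_C(x;T_j,W_j)$, which depends only on $x_{T_j}$. Adding the bounds for the $h$ partitions that belong to $b$ gives $\sum_js_j(x)\le hS$ for every $x\in C$. Let
\[
M_j=\sum\nolimits_{i\in R_j}2^{j-j(i)},\qquad\text{so that}\qquad\sum\nolimits_jM_j\le2m .
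\]
Call level $j$ {\em good} if $s_j(\tx)\le\delta^2M_j$, and {\em bad} otherwise. Level $j$ contains at most $M_j$ candidates. So for every $w$, by \eqref{eq:size},
\begin{equation}\label{eq:few}
|\{i:\text{level }j(i)\text{ is bad}\}|\le hS/\delta^2\le\delta m .
\end{equation}

\paragraph{Step 4: Bound the loss in good levels.}
Fix $j$, and put $c_{ji}=2^jb_i$ for $i\in R_j$. Then $c_{ji}\le2^{j-j(i)}\le1$, and $c_{ji}>\frac12$ when $j(i)=j$.

The prefix $\tx_{T_j}$ may depend on the utilities in $R_j$, so we compare $\tx$ with a selection whose prefix does not. Among the $x\in C$ with $s_j(x)\le\delta^2M_j$, let $x^\circ$ maximize $\sum_{i\in T_j}\hw_ix_i$. (If there is no such $x$, then level $j$ is never good and we skip it.) Among the $y\in C$ with $y_{T_j}=x^\circ_{T_j}$, choose one that minimizes $\sum_{i\in W_j}c_{ji}|z_i-y_i|$. Break ties by a fixed order. Then $x^\circ$ is a function of $w_{T_j}$, and $y$ is a function of $w_{T_j}$ and $z_{W_j}$. Lemma~\ref{lem:conc}, applied conditionally on $w_{T_j}$, gives
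\begin{equation}\label{eq:near}
\E\sum\nolimits_{i\in W_j}c_{ji}|z_i-y_i|\le\delta M_j .
\end{equation}

Suppose that level $j$ is good. By the choice of $x^\circ$, the observed utility of $\tx$ on $T_j$ is at most that of $y$. Its total observed utility is at least that of $y$. Therefore $\sum_{i\in R_j}c_{ji}w_i\tx_i\ge\sum_{i\in R_j}c_{ji}w_iy_i$. As every $g_i$ is nonnegative, it follows that
\begin{equation}\label{eq:three}
\frac12\sum_{i:\,j(i)=j}g_i\le\sum_{i\in R_j}c_{ji}g_i
\le\sum_{i\in R_j}c_{ji}w_iz_i(1-y_i)+t\,\Big|\sum_{i\in R_j}c_{ji}(\tx_i-q)\Big|+t\,\Big|\sum_{i\in R_j}c_{ji}(z_i-q)\Big| .
\end{equation}
The three terms on the right are nonnegative, so we may bound their expectations without conditioning on the level being good.

{\em First term.} For $i\in R_j$ we have $\E[w_iz_i\mid w_{T_j},z]=\kappa z_i$. By \eqref{eq:near}, the expectation of the term is at most $\kappa(\delta M_j+\sum_{i:\,j(i)\ge j+h}2^{j-j(i)})$. Summing over $j$ gives at most $\kappa(2\delta m+2^{1-h}m)\le3\delta\kappa m$.

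{\em Second term.} For $i\in U_v\cap R_j$, we have $2^{j-v/K}\le2^{j-j(i)}$ and $|c_{ji}-2^{j-v/K}|\le\delta2^{j-j(i)}$. Also $\sum_{j\le j(i)}2^{j-j(i)}\le2$. By \eqref{eq:balance}, the sum over $j$ is at most
\[
2t\sum\nolimits_v\Big(\Big|\sum\nolimits_{i\in U_v}(\tx_i-q)\Big|+\delta|U_v|\Big)\le4\delta\kappa m .
\]

{\em Third term.} The sum inside the absolute value has mean zero and variance at most $M_j/4$. So the expectations add up to at most $\frac t2\sum_j\sqrt{M_j}\le\frac t2\sqrt{2mA}\le\delta\kappa m$, by \eqref{eq:size}.

Together these give $\E\sum_ig_i\,\I[\text{level }j(i)\text{ is good}]\le16\delta\kappa m$.

\paragraph{Step 5: Bound the loss in bad levels.}
A candidate with $w_i\le t$ has $g_i\le t$. By \eqref{eq:few}, such candidates in bad levels contribute at most $\delta\kappa m$.

For the others, we use the fact that lowering the utility of a rejected candidate leaves the whole vector $\tx$ unchanged. Let $H_i$ be the event that, after $w_i$ is replaced by $t$, candidate $i$ is rejected and level $j(i)$ is bad. This event is independent of $w_i$. If $w_i>t$, $g_i>0$, and level $j(i)$ is bad, then $H_i$ holds. If $H_i$ holds and $w_i\le t$, then level $j(i)$ is bad. Hence
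\[
\E\big[g_iz_i\,\I[\text{level }j(i)\text{ is bad}]\big]\le q\kappa\Pr[H_i]\le\frac{q\kappa}{1-q}\Pr[\text{level }j(i)\text{ is bad}].
\]
By \eqref{eq:few}, the sum of these terms over $i$ is at most $\delta\kappa mq/(1-q)$.

Combining Steps 4 and 5, we get $\E\sum_ig_i\le17\delta\kappa m/(1-q)$. Since $q^2(1-q)\ge\eta^2/2$, Lemma~\ref{lem:tilt} gives $\cR_\cD(C,b)\ge1-34\delta/\eta^2\ge1-\eps$ for every utility distribution $\cD$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Here $q=\frac12$, $t=1$, and $\E w_i=\sqrt e<2$. In each part we construct a pool of even size and a distribution over biases such that every menu has $\E g_i\ge c$ for all $i$. The expectation includes the bias, and $c>0$ is absolute. This suffices. Indeed, $Y=\sum_iw_i$ bounds both $\Loss$ and $\ip{\sx,w}$, and $\E[Y\,\I[Y>2m]]=O(\sqrt m)$ by the Chebyshev and Cauchy--Schwarz inequalities. So \eqref{eq:reverse} gives
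\[
\E\left[\frac{\Loss}{\ip{\sx,w}}\right]\ge\frac{\E[\Loss]-O(\sqrt m)}{2m}>\frac c4
\]
once $m$ exceeds an absolute constant.

\begin{lemma}\label{lem:two}
Let $b,b'$ be biases with $b'_i\ge4b_i$ for some $i$. Suppose that the other candidates can be split into sets $U$ and $L$ with
\[
\sum\nolimits_{k\in U}\ln^2(b'_k/b_k)\le4\qquad\text{and}\qquad\sum\nolimits_{k\in L}|b'_k-b_k|\le b_i/10 .
\]
Then, for every menu, the expectations of $g_i$ under $b$ and under $b'$ add up to at least an absolute constant $c_1>0$.
\end{lemma}

\begin{proof}
We couple the latent utilities $w$ and $w'$ used under the two biases, independently on $U$, $L$, and $\{i\}$.

On $U$, the logarithms of the observed utilities are Gaussian vectors with identity covariance whose means are at distance at most $2$. Couple them to be equal with probability at least $0.3$. On $L$, take $w'=w$. By Markov's inequality, $\sum_{k\in L}|\hw'_k-\hw_k|\le b_i/2$ with probability at least $\frac12$. Finally, take $w'_i=1/w_i$, which is also standard lognormal. With probability at least $0.09$ we have $w_i\in[e^{1/4},e^{1/2}]$, and then $\hw'_i-\hw_i\ge(4e^{-1/2}-e^{1/2})b_i>b_i/2$.

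Suppose that all three events occur, and let $\tx,\tx'$ be the two choices. Adding their optimality conditions gives $\ip{\hw'-\hw,\tx'-\tx}\ge0$. This rules out having both $\tx_i=1$ and $\tx'_i=0$. But $w_i\ge e^{1/4}$ and $w'_i\le e^{-1/4}$, so one of the two values of $g_i$ is at least $\frac15$.
\end{proof}

\paragraph{Part (a).}
Take $m=2\lfloor p/2\rfloor$ and $G_i=\{i\}$ for $i\le m$. Here and below, unused groups are empty. Choose the $\beta_i$ independently and uniformly from $\{\frac14,1\}$. Changing only $\beta_i$ gives a pair as in Lemma~\ref{lem:two}, so $\E g_i\ge c_1/2$.

\paragraph{Part (b).}
Let $Q=16^\rho$ be the largest power of $16$ that is at most $\min\{p,\log B\}$. We may assume that $Q$ exceeds a large constant, since otherwise (a) applies.

{\em The pool.} Index the groups by $\lfloor p/Q\rfloor$ disjoint copies of $\zo^{4\rho}$. An {\em $r$-block} is a set of $4^r$ indices in one copy that agree outside their first $2r$ bits. For an index $\ell$, write $\chi_J(\ell)=(-1)^{\sum_{k\in J}\ell_k}$. Create one candidate $i=(r,\Gamma,J)$ for each {\em stage} $r\in\{\rho+1,\dots,2\rho\}$, each $r$-block $\Gamma$, and each $J\subseteq[2r]$ with $1\in J$. Define two vectors indexed by groups:
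\[
\sigma_i=\mathbf 1_\Gamma\cdot(1+\chi_J)/2,\qquad u_i=2\cdot4^{-r}\,\mathbf 1_\Gamma\cdot\chi_J .
\]
The vector $\sigma_i$ lists the $4^r/2$ groups that contain $i$. Each copy has $Q/2$ candidates per stage, so $m\ge p\rho/4$.

Let $i'=(r',\Gamma',J')$ with $r'\le r$. If $\Gamma'\subseteq\Gamma$, then on $\Gamma'$ we have $\chi_J=\pm\chi_{J\cap[2r']}$, and this character is nonconstant. Orthogonality of characters gives
\[
|\ip{\sigma_{i'},u_i}|=4^{r'-r}\,\I\big[\Gamma'\subseteq\Gamma,\ J'=J\cap[2r']\big].
\]
The block $\Gamma$ contains $4^{r-r'}$ of the $r'$-blocks. Therefore
\begin{equation}\label{eq:orth}
\ip{\sigma_i,u_i}=1,\qquad\sum\nolimits_{i'\ne i:\ r'\le r}\ip{\sigma_{i'},u_i}^2\le\sum\nolimits_{r'<r}4^{r'-r}\le\tfrac13 .
\end{equation}

{\em The bias.} Let $Z=\sum_i\xi_iu_i$, where the $\xi_i$ are independent uniform signs. Let $\overline Z_\ell$ be the point of $[-\frac18,\frac18]$ nearest to $Z_\ell$, and put $\beta_\ell=\exp(-\frac38-\overline Z_\ell)\in[\frac12,1]$. Every candidate $i$ in stage $r$ satisfies
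\begin{equation}\label{eq:depth}
4^r/8\le\ln(1/b_i)\le4^r/4 .
\end{equation}
In particular $b_i\ge e^{-Q/4}\ge1/B$. For each $\ell$ we have $\sum_iu_i(\ell)^2\le\sum_{r>\rho}2\cdot4^{-r}\le Q^{-1/2}$. So Hoeffding's inequality gives $\Pr[\overline Z_\ell\ne Z_\ell]\le2e^{-\sqrt Q/128}$.

{\em The errors.} Fix $i$ in stage $r$. Let $b$ and $b'$ be the biases with $\xi_i=1$ and $\xi_i=-1$, the other signs being shared. With probability at least $1-4Qe^{-\sqrt Q/128}\ge\frac12$ over those signs, $\overline Z=Z$ holds on the copy of $i$ in both cases. Then $\ln(b'_k/b_k)=2\ip{\sigma_k,u_i}$ for every candidate $k$, and so $b'_i=e^2b_i$.

Let $L$ consist of the candidates in later stages of the same copy, and let $U$ consist of all remaining candidates other than $i$. By \eqref{eq:orth}, $\sum_{k\in U}\ln^2(b'_k/b_k)\le\frac43$. By \eqref{eq:depth}, each $k\in L$ has $b_k,b'_k\le e^{-4^r/2}\le b_ie^{-\sqrt Q}$. Hence $\sum_{k\in L}|b'_k-b_k|\le\rho Qe^{-\sqrt Q}b_i\le b_i/10$. Lemma~\ref{lem:two} now gives $\E g_i\ge c_1/4$.

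\paragraph{Part (c).}
Let $m$ be the largest even integer that is at most $\min\{2^p,\frac14\log B\}$. Let the groups of candidate $i$ be given by the binary digits of $i-1$, and put $\beta_\ell=16^{-2^{\ell-1}}$. Then $b_i=16^{1-i}\ge1/B$. This part uses a single bias, which the policy maker may know.

Fix $i$. There is a threshold $\tau\in[-\infty,\infty]$, depending only on the other utilities, such that $i$ is selected if $w_i>\tau$ and rejected if $w_i<\tau$. We claim that $\Pr[\frac12\le\tau\le2]\le\frac13$. This is clear if $x_i$ is constant on $C$. Otherwise $\tau=(f_0-f_1)/b_i$, where $f_e$ is the maximum of $\sum_{k\ne i}\hw_kx_k$ over $x\in C$ with $x_i=e$. Let $x^e$ be the maximizer, which is almost surely unique.

Fix $k<i$ and all utilities other than $w_k$. Each of $x^0_k$ and $x^1_k$ is nondecreasing in $w_k$. So they differ on an interval of values of $w_k$, and on this interval $\tau$ is affine with slope $\pm16^{i-k}$. The lognormal density is less than $\frac23$. Therefore
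\[
\Pr\big[x^0_k\ne x^1_k\ \text{ and }\ \tfrac12\le\tau\le2\big]\le16^{k-i},
\]
and these probabilities add up to at most $\frac1{15}$. If instead $x^0$ and $x^1$ agree at every $k<i$, then $|\tau|\le\sum_{k>i}16^{i-k}w_k$. By Markov's inequality, this sum reaches $\frac12$ with probability at most $\frac4{15}$. The claim follows.

If $\tau<\frac12$ and $w_i\in(\frac12,\frac34)$, or if $\tau>2$ and $w_i\in(\frac54,2)$, then $g_i\ge\frac14$. Since $w_i$ is independent of $\tau$, the mean of $g_i$ is at least an absolute constant. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:upper} gives $m^\star=O(p\log\log B+\log B)$. For the bound $O(2^p)$ we use intersectional quotas, as in \cite{MPV22}. For each intersection $I$, round $q|I|$ up or down to an integer $L_I$ so that $\sum_IL_I=n$, and require $L_I$ selections from $I$. The decision maker then takes the $L_I$ best members of $I$.

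Let $Z_I=\sum_{i\in I}z_i$ and condition on $z$. If $Z_I>L_I$, then the errors in $I$ are the $Z_I-L_I$ smallest of the utilities above $t$, whose expected sum is at most $\kappa(Z_I-L_I)$. Otherwise there are $L_I-Z_I$ errors, each with $g_i\le t$. Hence
\[
\E\sum\nolimits_ig_i\le\kappa\sum\nolimits_I\E|Z_I-L_I|\le2\kappa\sum\nolimits_I\sqrt{|I|}\le2\kappa\sqrt{2^pm}.
\]
By Lemma~\ref{lem:tilt}, $m\ge4\cdot2^p/(\eps^2\eta^4)$ suffices.

For the lower bound, $m^\star=\Omega(X)$ for each $X$ in Theorem~\ref{thm:lower}; for bounded $X$ this holds because $m^\star\ge1$. If $\log B\ge2^p$, use (c). Otherwise use (b), (c), and the inequality $p\log\log B\le p\log\min\{p,\log B\}+\log B$. The statement for $\beta\in[\frac12,1]^p$ follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}(b) with $B=2^p$. \qed

\subsection{Proof of Proposition~\ref{prop:simple}}

The vector $\sx$ is a uniformly random selection. By Hoeffding's inequality for sampling without replacement, it violates some constraint with probability at most $2p^ke^{-2\Delta^2/m}$. This is at most $\eps/2$ for $m\ge p^{ck}$ and $c$ large, because $B/(\eps\eta)\le2^k\le p^k$.

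Suppose that $\sx$ is permitted. Let $t'\le\ip{\sx,w}/n$ be the $n$th largest utility. Every term $(w_i-t')(\sx_i-\tx_i)$ is nonnegative, and $\ip{\sx-\tx,\hw}\le0$. Therefore
\[
\Loss/B\le\sum\nolimits_ib_i(w_i-t')(\sx_i-\tx_i)\le t'\ip{b,\tx-\sx}.
\]
Write $b_i=e^{-a_i}$, where $a_i=\sum_\ell\ln(1/\beta_\ell)\I[i\in G_\ell]\in[0,\ln B]$. The Taylor polynomial of degree $k$ approximates $b_i$ to within $(\ln B)^{k+1}/(k+1)!\le\eps\eta/(4B)$. It is a linear combination of a constant and indicators of common parts of at most $k$ groups. Every nonempty group has $\ln(1/\beta_\ell)\le\ln B$, so the absolute values of the coefficients add up to at most $\sum_{j\le k}(p\ln B)^j/j!\le Bp^k$. On each of these sets, the counts of $\tx$ and $\sx$ differ by at most $2\Delta$. Thus $\ip{b,\tx-\sx}\le\eps\eta m/(4B)+2\Delta Bp^k=\eps\eta m/(2B)$, and so $\Loss\le\frac\eps2\ip{\sx,w}$. \qed

\subsection{Proof of Proposition~\ref{prop:lottery}}

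The candidates are the points $u\in\{0,\dots,s\}^{k+1}$. The groups are the sets $\{u:u_j\ge v\}$ for $j\in[k+1]$ and $v\in[s]$. Thus $p=(k+1)s$, every intersection is a singleton, and $b_u=2^{-\sum_ju_j}$. Fix $\gamma\in(0,1)$ and an integer $r$ with $2^{k-r}<\gamma$. Let $Z$ consist of the candidates forced by a constraint on their own intersection, together with those who have $w_u<\gamma$.

A {\em box} is a set $\prod_j\{u_j,u'_j\}$ with $u'_j\ge u_j+r$ for all $j$. A corner is even or odd according to its number of primed coordinates. No box disjoint from $Z$ can have all odd corners selected and all even corners rejected. Indeed, exchanging them preserves the count in every set determined by at most $k$ groups, because such a set ignores some coordinate. The exchange also raises the observed utility by at least $b_u(\gamma-2^{k-r})>0$.

Let $\mathcal F_Z$ be the family of binary vectors on the complement of $Z$ that avoid this pattern. A set shattered by $\mathcal F_Z$ contains no box. Erd\H{o}s \cite{Erd64} showed that a subset of $[s]^{k+1}$ containing no product of $k+1$ two-element sets has size $o(s^{k+1})$. Applying this to each residue class modulo $r$ shows that $\mathcal F_Z$ has VC dimension $o(m)$. Hence $|\mathcal F_Z|=e^{o(m)}$, uniformly in $Z$.

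Given $Z$, the utilities outside $Z$ are independent and uniform on $[\gamma,1]$. By Hoeffding's inequality and a union bound, the maximum of $\sum_{u\notin Z}x_u(w_u-\frac{1+\gamma}2)$ over $x\in\mathcal F_Z$ has mean $o(m)$. Forced candidates have mean utility $\frac12$, and the other members of $Z$ have utility below $\gamma$. So $\E\ip{\tx,w}\le\frac{1+\gamma}2n+o(m)$. On the other hand, $\ip{\sx,w}/m\to q_0-q_0^2/2$ in probability. Since $\gamma$ was arbitrary, the result follows. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

Take $k$ and $P$ from Assumption~\ref{asmp} with $a=c+1$. Put $\gamma=(8k)^{-k}/200$ and $\eps=\gamma^3/2$, and suppose that an efficient scheme as in the statement exists. Given $S_1,\dots,S_m$, form the pool with groups $G_{j,v}=\{i:S_i(j)=v\}$ for $j\in[k]$ and $v\in[N]$. If $m$ is odd, first discard one tuple and its output bit. Then $p=kN$, and $m\ge p^c$ for large $N$. Let $C$ be the menu of this pool.

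On input $y\in\zo^m$, the distinguisher maximizes $\ip{x,y}$ over $C$. This finds a point of $C$ nearest to $y$ in Hamming distance. It accepts if the distance is at most $9\gamma m$.

\paragraph{Step 1: Uniform strings are accepted.}
Let $\cD$ be uniform on $[1,1+\gamma]$. For every $4$-bounded bias, $\E[\Loss]\le\eps m$, so \eqref{eq:reverse} gives $\E\sum_ig_i\le2\eps m$ for large $m$. Separating the candidates with $|w_i-t|\le\gamma^2$, we get
\[
\E\|\tx-z\|_1\le2\gamma m+2\eps m/\gamma^2=3\gamma m .
\]
Since $z$ is uniform, Markov's inequality shows that a uniform $y$ is accepted with probability at least $\frac23$. Also, every $x\in C$ satisfies $\ip{b,x}\le\ip{\hw,x}\le\ip{\hw,\tx}\le\ip{b,\tx}+\gamma m$. Taking expectations gives
\begin{equation}\label{eq:hardbal}
\sum\nolimits_ib_i(x_i-\tfrac12)\le4\gamma m\qquad\text{for all $x\in C$ and all $4$-bounded biases.}
\end{equation}

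\paragraph{Step 2: Outputs of the generator are rejected.}
Suppose that the string $y_i=P(s_{S_i})$ is accepted. Put $e_i=y_i-\frac12$, $\chi_{ij}=(-1)^{s_{S_i(j)}}$, and $\alpha=1/(4k)$. For $\omega\in\{\pm1\}^k$, the parameters $\beta_{j,v}=(1+\alpha\omega_j(-1)^{s_v})/(1+\alpha)$ give $b_i\ge(1-2\alpha)^k\ge\frac12$. By \eqref{eq:hardbal} and acceptance,
\[
\Phi(\omega):=\sum\nolimits_ie_i\prod\nolimits_j(1+\alpha\omega_j\chi_{ij})\le(1+\alpha)^k\cdot13\gamma m\le26\gamma m .
\]
The average of $\Phi$ over $\omega$ is $\sum_ie_i\ge-9\gamma m$, so the average of $|\Phi|$ is at most $61\gamma m$. This bounds every Fourier coefficient of $\Phi$. Hence $|\sum_ie_i\prod_{j\in J}\chi_{ij}|\le61\gamma m\alpha^{-k}$ for all $J\subseteq[k]$.

But $e_i=f(\chi_{i1},\dots,\chi_{ik})$ for a single function $f$ with values $\pm\frac12$. Expanding $f$ in its $2^k$ Fourier coefficients gives
\[
m/4=\sum\nolimits_ie_if(\chi_{i1},\dots,\chi_{ik})\le\tfrac{61}2(8k)^k\gamma m<m/4,
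\]
a contradiction. So the distinguisher has advantage at least $\frac23$ for all large $N$, contrary to Assumption~\ref{asmp}. \qed

\section{Conclusions, Limitations, and Future Work}

Constraints can undo intersectional bias without the intersections being populated. The number of candidates needed is governed by the number of parameters of the bias and the number of scales that it spans. When each group faces a bias of at most a factor of two, this number is $\Theta(p\log p)$.

Theorem~\ref{thm:main} describes what constraints can achieve in principle. Our menu is defined by an exponential-time procedure and the constants are large, so it is not a policy proposal. Theorem~\ref{thm:hard} shows that efficient schemes need larger pools in the worst case, but it leaves open their exact threshold, and whether structured pools are easier. We have not determined the optimal dependence on $\eps$ and $\eta$. Our lower bounds use lognormal utilities, and a menu designed for one other known distribution might need fewer candidates.

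Finally, we assume that latent utilities are independent and identically distributed, that bias acts multiplicatively, and that the decision maker optimizes exactly. The quotas of \cite{MPV22} handle arbitrary increasing distortions in each intersection. It would be interesting to find the number of candidates needed for low-dimensional families of such distortions, and for ranking in place of selection.

\begin{thebibliography}{99}\small

\bibitem{Ass83} P. Assouad. Deux remarques sur l'estimation. {\em C. R. Acad. Sci. Paris}, 296, 1983.

\bibitem{BK23} I. Ball and D. Kattwinkel. Quota mechanisms: Finite-sample optimality and robustness. Preprint, first posted in 2023.

\bibitem{BCHMV23} N. Boehmer, L. E. Celis, L. Huang, A. Mehrotra, and N. K. Vishnoi. Subset selection based on multiple rankings in the presence of bias: Effectiveness of fairness constraints for multiwinner voting score functions. arXiv:2306.09835, 2023.

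\bibitem{Bou10} J. Bourgain. The discretized sum-product and projection theorems. {\em J. Anal. Math.}, 112, 2010.

\bibitem{CMV20} L. E. Celis, A. Mehrotra, and N. K. Vishnoi. Interventions for ranking in the presence of implicit bias. In {\em FAT*}, 2020.

\bibitem{Cre89} K. Crenshaw. Demarginalizing the intersection of race and sex. {\em University of Chicago Legal Forum}, 1989.

\bibitem{DV21} A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In {\em COLT}, 2021. arXiv:2101.08303.

\bibitem{EGGL20} V. Emelianov, N. Gast, K. P. Gummadi, and P. Loiseau. On fair selection in the presence of implicit variance. In {\em EC}, 2020.

\bibitem{Erd64} P. Erd\H{o}s. On extremal problems of graphs and generalized graphs. {\em Israel J. Math.}, 2, 1964.

\bibitem{Fra14} A. Frankel. Aligned delegation. {\em American Economic Review}, 104, 2014.

\bibitem{Gol00} O. Goldreich. Candidate one-way functions based on expander graphs. ECCC report, 2000.

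\bibitem{HKRR18} \'U. H\'ebert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In {\em ICML}, 2018.

\bibitem{Hoe63} W. Hoeffding. Probability inequalities for sums of bounded random variables. {\em J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem{JS07} M. O. Jackson and H. F. Sonnenschein. Overcoming incentive constraints by linking decisions. {\em Econometrica}, 75, 2007.

\bibitem{KNRW18} M. Kearns, S. Neel, A. Roth, and Z. S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. In {\em ICML}, 2018.

\bibitem{KR18} J. Kleinberg and M. Raghavan. Selection problems in the presence of implicit bias. In {\em ITCS}, 2018.

\bibitem{McD89} C. McDiarmid. On the method of bounded differences. In {\em Surveys in Combinatorics}, 1989.

\bibitem{MPV22} A. Mehrotra, B. S. R. Pradelski, and N. K. Vishnoi. Selection in the presence of implicit bias: The advantage of intersectional constraints. In {\em FAccT}, 2022. arXiv:2202.01661.

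\bibitem{MV23} A. Mehrotra and N. K. Vishnoi. Maximizing submodular functions for recommendation in the presence of biases. arXiv:2305.02806, 2023.

\bibitem{MVV87} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. {\em Combinatorica}, 7, 1987.

\bibitem{RM99} R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. {\em Combinatorica}, 19, 1999.

\bibitem{Roc87} J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. {\em J. Math. Econom.}, 16, 1987.

\bibitem{Sau72} N. Sauer. On the density of families of sets. {\em J. Combin. Theory Ser. A}, 13, 1972.

\end{thebibliography}

\end{document}
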